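# The Price of Stability in Near Best m-Term Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** For an orthonormal basis, soft thresholding gives a Lipschitz mapping that uses $2m$ terms and realizes near best $m$-term approximation. We ask how many terms such a mapping needs for an arbitrary system of $N\ge3$ elements of a real Hilbert space. We prove that $O(m^2\log N\,\log(2m\log N))$ terms always suffice, with absolute constants in both the Lipschitz condition and the error bound. This is an existence theorem, with no claim about computational cost.

The quadratic growth in $m$ is necessary. If $0<\varepsilon<1$, $N$ is large, and $\log N\ge(\log m)^{22/\varepsilon}$, then there is a basis of an $N$-dimensional Hilbert space for which every continuous near best mapping needs more than $(m^2\log N)^{1-\varepsilon}$ terms. For $N=m^2$ and large $m$ we prove the weaker lower bound $m\exp((\log m)^{1/100})$.

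*AMS classification:* 41A46, 41A65.
*Key words and phrases:* Best $m$-term approximation, Lipschitz mappings, Soft thresholding, Continuous selections.

## 1. Introduction

Let $H$ be a real Hilbert space and let $\mathcal D=\{g_1,\dots,g_N\}\subset H$ be a finite system (dictionary). Denote by $\Sigma_m(\mathcal D)$ the set of linear combinations of at most $m$ elements of $\mathcal D$. For $f\in H$ and $F\subset H$ put

$$\sigma_m(f,\mathcal D):=\operatorname{dist}(f,\Sigma_m(\mathcal D)),\qquad \sigma_m(F,\mathcal D):=\sup_{f\in F}\sigma_m(f,\mathcal D).$$

Temlyakov [18] proposed a strategy for nonlinear approximation whose last step is to find an algorithm, at first a theoretical one, that realizes near best $m$-term approximation in a chosen dictionary. In Section 4 of [18] he addressed stability. He proved that soft thresholding with regard to an unconditional basis is a Lipschitz mapping, and that for a greedy basis it is also near best. We study whether these two properties can be combined when nothing is assumed about the dictionary.

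**Definition 1.1.** A mapping $G:H\to\Sigma_k(\mathcal D)$ is *near best of order $m$ with constant $B$* if

$$\|f-G(f)\|\le B\sigma_m(f,\mathcal D),\qquad f\in H.$$

Such a mapping is universal: it serves every function class at once. If $G$ is $K$-Lipschitz and fixes every point of $\Sigma_m(\mathcal D)$, then it is near best with $B=K+1$. The question is how large $k$ must be.

For an orthonormal basis one can take $k=2m$. Replace each coefficient $c$ of $f$ by $\operatorname{sign}(c)(|c|-t)_+$, where $t=m^{-1/2}\sigma_m(f,\mathcal D)$. At most $2m$ coefficients survive, the points of $\Sigma_m(\mathcal D)$ are fixed, and the Lipschitz constant is at most $1+\sqrt2$. For a general dictionary the answer is different.

**Theorem 1.1.** *Let $\mathcal D$ be any system of $N$ elements of $H$, let $1\le m\le N$, and put $n:=m\log(eN/m)$. There is a mapping $G:H\to\Sigma_k(\mathcal D)$ with*

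$$k\le Cmn\log(2n)$$

*such that for all $f,h\in H$*

$$\|G(f)-G(h)\|\le90\|f-h\|,\qquad \|f-G(f)\|\le91\,\sigma_m(f,\mathcal D).$$

**Theorem 1.2.** *Let $0<\varepsilon<1$ and $B\ge1$. Assume that $m\ge1$, $N\ge N_0(\varepsilon,B)$, and*

$$\log N\ge(\log m)^{22/\varepsilon}.\tag{1.1}$$

*Then there are a basis $\Psi$ of an $N$-dimensional Hilbert space and an ellipsoid $F$ in this space with the following property. If $k\le(m^2\log N)^{1-\varepsilon}$, then every continuous mapping $G:F\to\Sigma_k(\Psi)$ satisfies*

$$\sup_{f\in F}\|f-G(f)\|>B\sigma_m(F,\Psi).$$

By an ellipsoid we mean a linear image of a Euclidean ball. Thus, in the range (1.1), stable near best approximation costs $(m^2\log N)^{1\pm\varepsilon}$ terms in the worst case. The cost is the same for mere continuity and for an absolute Lipschitz constant. It is also the same for a single convex class and for all functions at once.

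We derive Theorem 1.1 from a Lipschitz version of Carathéodory's theorem.

**Theorem 1.3.** *Let $X\subset H$ be nonempty and closed. Assume that there is a mapping $A:X\to\mathbf R^n$ such that*

$$\tfrac12\|x-x'\|\le|A(x)-A(x')|\le\|x-x'\|,\qquad x,x'\in X.\tag{1.2}$$

*Then there is a $90$-Lipschitz mapping $G:H\to H$ that fixes every point of $X$ and whose values are convex combinations of at most $Cn\log(2n)$ points of $X$.*

Let us compare these results with earlier work. Continuous nonlinear methods for smoothness classes were studied in [6] and [7]. The failure of continuity of best approximation by neural networks was shown in [9]. Lebesgue-type inequalities for greedy algorithms, such as those in [13], require incoherence-type assumptions and do not give continuity.

The closest work is that of Cohen, DeVore, Petrova, and Wojtaszczyk [5]. They combined dimension reduction with Kirszbraun's theorem to obtain Lipschitz encoders and decoders, including near best ones for the canonical basis. We use the same combination as a first step. Their decoder, however, need not return a sparse element, and making it do so is the main difficulty in Theorem 1.3. Extension theorems based on random partitions [11] give Lipschitz constants that grow with the dimension. We know of no earlier analog of Theorem 1.1 or Theorem 1.2 for general dictionaries.

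Section 2 proves the upper estimates by means of a proximal mapping with random costs. Random penalties appear in the randomized lasso [14], and exponential random shifts in graph decompositions [15].

Section 3 proves Theorem 1.2. It encodes each vector by many overlapping local views and studies signed combinations of these views, an idea used in hardness of approximation [8]. The differential equation argument in Lemma 3.2 is adapted from the work of Kalev and Ta-Shma [10] on multiplicity codes. Section 4 treats smaller dictionaries and Banach spaces.

Throughout, $C,C_0,C_1$ denote absolute positive constants, and $C$ may change from line to line. We write $[n]:=\{1,\dots,n\}$, $|\cdot|$ for the Euclidean norm, and $\mathbf B(f,\rho)$ for a closed ball. Logarithms are natural unless a base is shown.

## 2. The Upper Estimates for General Dictionaries

In this section $R:=22$. Let $\Lambda\subset H$ have finitely many points in each ball, and assign to every $x\in\Lambda$ a cost $w_x\in[0,1]$. For $f\in H$ and a finitely supported probability vector $c=(c_x)_{x\in\Lambda}$ put

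$$u:=\sum_xc_xx,\qquad r:=2f-u,\qquad v_x:=w_x+\tfrac12\|x-r\|^2.$$

We call $c$ a *solution at $f$* if it is supported on points where $v_x$ is minimal. The number $v_x-\min v$ is then called the *slack* of $x$.

The partial derivatives of the convex function

$$\mathcal E_f(c):=\tfrac12\|f-u\|^2+\sum_xc_x\left(\tfrac12\|f-x\|^2+w_x\right)$$

differ from $v_x$ by a number independent of $x$. Hence, for finite $\Lambda$, the solutions are exactly the minimizers of $\mathcal E_f$.

**Lemma 2.1.** (i) *If $c,c'$ are solutions at $f,f'$, then*

$$\|u-u'\|^2+\|r-r'\|^2\le4\|f-f'\|^2.$$

(ii) *If $\operatorname{dist}(f,\Lambda)\le5$, then every solution at $f$ for the finite set $\Lambda\cap\mathbf B(f,R)$ is a solution for $\Lambda$. Moreover, $\|f-u\|\le8$, and all points outside $\mathbf B(f,R)$ have slack greater than $1$.*

**Proof.** By the definition of a solution, $\sum_x(c_x-c'_x)(v_x-v'_x)\le0$. This says that $\langle r-r',u-u'\rangle\ge0$. Since $(r-r')+(u-u')=2(f-f')$, we get (i).

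For (ii), take $x_0\in\Lambda$ with $\|f-x_0\|\le5$. Comparison with the unit mass at $x_0$ gives $\mathcal E_f(c)\le26$, so $\|f-r\|=\|f-u\|\le8$. Therefore $v_{x_0}\le1+13^2/2<86$, while $v_x\ge14^2/2=98$ outside $\mathbf B(f,R)$. ∎

In particular, $u$ and the slacks do not depend on the choice of a solution. For finite $\Lambda$, uniqueness and compactness show that they are continuous functions of the costs.

The mapping $f\mapsto u$ is thus Lipschitz for every choice of costs. We shall prove that random costs also make it sparse. This requires two counting lemmas.

Fix $x_1,\dots,x_K\in\mathbf B(0,R)$ and $\beta\ge\max(1,\log K)$. For $u\in H$ define

$$a_i(u):=\tfrac12\|x_i\|^2+\langle u,x_i\rangle,\qquad \mu_u(i):=\frac{e^{-\beta a_i(u)}}{\sum_{j}e^{-\beta a_j(u)}},\qquad \mu_u[S]:=\prod_{i\in S}\mu_u(i).$$

The first lemma follows from the regret bound for online gradient descent [19]; compare the Shtarkov sums in [4, Ch. 9]. We include the proof.

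**Lemma 2.2.** *For every $u_0\in H$, $\rho>0$, and $k\ge1$,*

$$k!\sum_{\#S=k}\ \sup_{u\in\mathbf B(u_0,\rho)}\mu_u[S]\le\exp(2\beta R\rho\sqrt k).$$

**Proof.** The function $\phi_i(u):=-\log\mu_u(i)$ is convex, and its gradient has norm at most $\gamma:=2\beta R$. Given a sequence $i_1,\dots,i_k$, put

$$u_1:=u_0,\qquad u_{j+1}:=u_j-\theta\nabla\phi_{i_j}(u_j),\qquad \theta:=\rho/(\gamma\sqrt k).$$

For $u\in\mathbf B(u_0,\rho)$, convexity gives

$$\phi_{i_j}(u_j)-\phi_{i_j}(u)\le\frac{\|u_j-u\|^2-\|u_{j+1}-u\|^2}{2\theta}+\frac{\theta\gamma^2}{2}.$$

Summing over $j$, we obtain

$$\prod_j\mu_u(i_j)\le e^{\gamma\rho\sqrt k}\prod_j\mu_{u_j}(i_j).$$

The point $u_j$ depends only on $i_1,\dots,i_{j-1}$. Hence the last product has sum $1$ over all sequences. ∎

We use Maurey's lemma [16] in the following form. A point in the convex hull of a subset of $\mathbf B(0,R)$ lies within $R/\sqrt k$ of an average of $k$ points of this subset, repetitions being allowed. A set of $k$ points has at most $4^k$ such averages.

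For $S\subset[K]$ with $\#S=k$, let $Q_S$ be the closed $6R/\sqrt k$-neighborhood of $\operatorname{conv}\{x_i:i\in S\}$. Put

$$\mathcal M_k:=k!\sum_{\#S=k}\ \sup_{u\in Q_S}\mu_u[S].$$

**Lemma 2.3.** *We have $\mathcal M_k\le C^k(2k)^{C\beta}$.*

**Proof.** Let $k\ge2$, $k_1:=\lceil k/2\rceil$, and $k_2:=k-k_1$. Note that $k_1\le2k/3$.

Take $u\in Q_S$. By Maurey's lemma there are $S_1\subset S$ with $\#S_1=k_1$ and an average $\bar u$ of $k_1$ points indexed by $S_1$ such that

$$\|u-\bar u\|\le\frac{6R}{\sqrt k}+\frac R{\sqrt{k_1}}\le\frac{6R}{\sqrt{k_1}}.$$

In particular, $u\in Q_{S_1}$. Thus

$$\sup_{u\in Q_S}\mu_u[S]\le\sum_{S_1}\sum_{\bar u}\ \sup_{u\in Q_{S_1}}\mu_u[S_1]\ \sup_{u\in\mathbf B(\bar u,\,6R/\sqrt{k_1})}\mu_u[S\setminus S_1].$$

We sum over $S$. For fixed $S_1$ and $\bar u$, Lemma 2.2 bounds the sum of the last factor by $e^{12\beta R^2}/k_2!$. Therefore

$$\mathcal M_k\le\binom k{k_1}4^{k_1}e^{12\beta R^2}\mathcal M_{k_1}\le8^ke^{12\beta R^2}\mathcal M_{k_1}.$$

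The iteration $k\mapsto\lceil k/2\rceil$ reaches $1$ after $\lceil\log_2k\rceil$ steps, and the values it takes have sum at most $3k$. It remains to note that $\mathcal M_1\le K\le e^\beta$. ∎

We now choose the costs independently, with density

$$p(t):=\frac{\beta e^{\beta(t-1)}}{1-e^{-\beta}},\qquad 0\le t\le1.\tag{2.1}$$

**Lemma 2.4.** *Let $\Lambda\subset\mathbf B(f,R)$ have $K$ points, let $\beta\ge\max(1,\log K)$, and let $s\ge C_0\beta\log(2\beta)$ be an integer. The probability that at least $s$ points have slack less than $1/s$ at $f$ is at most $e^{-s}$.*

**Proof.** The definitions are translation invariant, so we may take $f=0$ and $\Lambda=\{x_1,\dots,x_K\}$. The slack of $x_i$ equals $w_i+a_i(u)-t$, where

$$t:=\min_i(w_i+a_i(u)),\qquad |t|\le2R^2.$$

Let $S(w)$ be the set of indices with slack less than $1/s$. Fix $S$ with $\#S=k\ge s$.

On the event $S(w)=S$, the pair $(u,t)$ coincides with the corresponding pair for the smaller set $\{x_i:i\in S\}$. The latter is a function of $w_S:=(w_i)_{i\in S}$ alone. In what follows $(u,t)$ denotes this function, so that $u\in Q_S$. Let $\Omega_S\subset[0,1]^S$ be defined by

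$$0\le w_i+a_i(u)-t<1/s,\qquad i\in S.\tag{2.2}$$

By independence,

$$\mathbf P(S(w)=S)\le\int_{\Omega_S}\prod_{i\in S}p(w_i)\prod_{j\notin S}\mathbf P\bigl(w_j\ge t-a_j(u)\bigr)\,dw_S.\tag{2.3}$$

We first estimate the integrand. Put $y_j:=e^{\beta(t-a_j(u)-1)}$ and $Y:=\sum_{j=1}^Ky_j$, so that $y_j=Y\mu_u(j)$. We may assume $s\ge\beta$. For $i\in S$, (2.2) then gives

$$y_i\le1,\qquad p(w_i)\le2e\beta y_i.$$

For $j\notin S$ we have

$$\mathbf P\bigl(w_j\ge t-a_j(u)\bigr)\le\exp(e^{-\beta}-y_j).$$

Indeed, this probability is zero if $y_j>1$, and is at most $1-y_j+e^{-\beta}$ otherwise. Since $Ke^{-\beta}\le1$ and $Y^ke^{-Y}\le k!$, the integrand is at most

$$(2e\beta)^ke^{1+k}Y^ke^{-Y}\mu_u[S]\le(C\beta)^kk!\sup_{u\in Q_S}\mu_u[S].\tag{2.4}$$

Next we estimate the volume of $\Omega_S$. The point $u$ lies within $R/\sqrt k$ of one of at most $4^k$ averages. The number $t$ lies within $1/\sqrt k$ of one of at most $C\sqrt k$ fixed numbers. By (2.2), $\Omega_S$ is therefore covered by $C^k$ translates of the convex body

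$$\mathcal K:=\left\{(\langle h,x_i\rangle+\theta+\zeta_i)_{i\in S}:\ \|h\|\le\frac R{\sqrt k},\ |\theta|\le\frac1{\sqrt k},\ |\zeta_i|\le\frac1s\right\}.$$

Its support function is

$$\xi\mapsto\frac R{\sqrt k}\Bigl\|\sum_i\xi_ix_i\Bigr\|+\frac1{\sqrt k}\Bigl|\sum_i\xi_i\Bigr|+\frac1s\sum_i|\xi_i|.$$

By the Cauchy–Schwarz inequality, its mean over the unit sphere is at most

$$\frac{R^2+1}{\sqrt k}+\frac{\sqrt k}s\le\frac{C\sqrt k}s.$$

Urysohn's inequality [17, Ch. 1] says that the volume of a convex body is at most that of the Euclidean ball whose radius is this mean. The unit ball of $\mathbf R^k$ has volume at most $(C/\sqrt k)^k$. Hence $\operatorname{vol}\Omega_S\le(C/s)^k$.

Combining this with (2.3), (2.4), and Lemma 2.3, we get

$$\mathbf P(\#S(w)=k)\le(C\beta/s)^k(2k)^{C\beta}.$$

If $C_0$ is large enough, the right side is at most $e^{-2k}$ for all $k\ge s$. Summation over $k$ completes the proof. ∎

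Let now $X$ and $A$ be as in Theorem 1.3. By Kirszbraun's theorem [3, Ch. 1], a Lipschitz mapping from a subset of a Hilbert space into a Hilbert space extends to the whole space with the same constant. We thus extend $A$ to a $1$-Lipschitz mapping $A:H\to\mathbf R^n$. We also extend the inverse of $A|_X$ to a $2$-Lipschitz mapping $M:\mathbf R^n\to H$. The set $A(X)$ is closed by (1.2). Put

$$\delta(y):=\operatorname{dist}(y,A(X)),\qquad s:=\lceil C_1n\log(2n)\rceil,$$

where $C_1$ is sufficiently large.

**Lemma 2.5.** *For each $j\in\mathbf Z$ there is a $4$-Lipschitz mapping $T_j$ from $U_j:=\{y:\delta(y)\le2^{j+1}\}$ to $H$ such that $\|T_j(y)-M(y)\|\le8\cdot2^j$. Each of its values is a convex combination of at most $s$ points of $X$.*

**Proof.** By scaling $X$, $A$, and $M$, we may assume $j=0$. Let $\Lambda$ be a maximal $1$-separated subset of $X$. By (1.2) and a volume comparison in $\mathbf R^n$, a ball of radius $\rho$ contains at most $(1+8\rho)^n$ points of $\Lambda$. For $\rho=R$ this is at most $e^{6n}$. Choose the costs according to (2.1), with $\beta:=6n$.

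For $y\in U_0$ we have $\operatorname{dist}(M(y),\Lambda)\le5$. Define $T_0(y)$ to be the point $u$ given by a solution at $M(y)$. Lemma 2.1 gives the required Lipschitz and error bounds for all costs. We must choose the costs so that the solutions are sparse.

Let $\mathcal N$ be a maximal $\eta$-separated subset of $U_0$, where $\eta:=1/(200s)$. For $y\in\mathcal N$, let $E_y$ be the event that at least $s$ points have slack less than $1/s$ at $M(y)$. By Lemmas 2.1 and 2.4, $\mathbf P(E_y)\le e^{-s}$, and $E_y$ depends only on the costs in $\mathbf B(M(y),R)$.

Suppose $x\in\Lambda\cap\mathbf B(M(y),R)$. Take $x'\in X$ with $|A(x')-y|\le2$. Then $\|x'-M(y)\|\le4$, and hence $|A(x)-y|\le R+6$. Consequently, $E_y$ and $E_{y'}$ can share a cost only if $|y-y'|\le2R+12$. For a given $y$ there are at most $(Cs)^n$ such $y'\in\mathcal N$, including $y$ itself.

We apply the Lovász local lemma [1, Ch. 5]. It states that finitely many events of probability at most $p_0$ can all be avoided if each is mutually independent of all but at most $\Delta$ others and $ep_0(\Delta+1)\le1$. Here $e^{1-s}(Cs)^n\le1$ for large $C_1$. The events $E_y$ are open in the compact space $[0,1]^\Lambda$, so some choice of costs avoids all of them. Fix such a choice.

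Let $y\in U_0$ and choose $y'\in\mathcal N$ with $|y-y'|\le\eta$. The corresponding points $r,r'$ satisfy $\|r-r'\|\le4\eta$. Let $x$ and $x'$ have zero slack at $M(y)$ and $M(y')$, respectively. Then the slack of $x$ at $M(y')$ is at most

$$\langle r-r',x-x'\rangle\le4\eta(2R+2\eta)<1/s.$$

Since $E_{y'}$ does not occur, there are fewer than $s$ such points $x$. ∎

**Proof of Theorem 1.3.** Let $\chi_j$ be the piecewise linear function on $[0,\infty)$ that equals $1$ at $2^j$, vanishes outside $(2^{j-1},2^{j+1})$, and has no other breakpoints. These functions sum to $1$ on $(0,\infty)$, and $\chi_j$ is $2^{1-j}$-Lipschitz. Put

$$h_j(y):=\chi_j(\delta(y))\bigl(T_j(y)-M(y)\bigr),\qquad y\in U_j,$$

and $h_j:=0$ elsewhere.

For two points of $U_j$, Lemma 2.5 gives the Lipschitz bound $6+16=22$ for $h_j$. If $y\in U_j$ and $y'\notin U_j$, then $\chi_j(\delta(y))\le2^{1-j}|y-y'|$, which gives the bound $16$. At each point at most two of the $h_j$ are nonzero. Hence

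$$\Theta:=M+\sum_jh_j$$

is Lipschitz with constant $2+4\cdot22=90$.

If $\delta(y)=0$, then $\Theta(y)=M(y)\in X$. Otherwise $\Theta(y)$ is a convex combination of at most two of the points $T_j(y)$, and so of at most $2s$ points of $X$. The mapping $G:=\Theta\circ A$ has all the required properties. ∎

**Proof of Theorem 1.1.** The set $X:=\Sigma_m(\mathcal D)$ is closed. The set $X-X$ lies in a union of at most $(eN/m)^{2m}$ subspaces of dimension at most $2m$.

A normalized Gaussian matrix with $n'$ rows preserves the norm on a given subspace of dimension at most $2m$ up to factors $1\pm\frac13$, except with probability $2\cdot36^{2m}e^{-n'/C}$; see [2, Lemma 5.1]. We apply this on the span of $\mathcal D$, take a union bound, and multiply the matrix by $3/4$. This gives (1.2) in dimension $n'\le Cn$.

Now apply Theorem 1.3. A convex combination of $s$ elements of $X$ belongs to $\Sigma_{sm}(\mathcal D)$. The error bound follows because $G$ is $90$-Lipschitz and fixes $X$. ∎

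## 3. The Lower Estimates for Continuous Mappings

We first reduce Theorem 1.2 to linear algebra. For a subspace $W\subset\mathbf R^N$ and $Y\subset[N]$, let $W_Y$ be the space of vectors in $W$ supported on $Y$.

**Definition 3.1.** Let $E\ne\{0\}$ be a Euclidean space. A linear mapping $\Phi:W\to E$ is an *$(N,m,k,\eta)$-obstruction* if the following hold.

(a) For every $f\in E$ with $|f|\le1$ there is $c\in W$ with at most $m$ nonzero coordinates such that $|f-\Phi c|<\eta$.

(b) $\Phi(W_Y)\ne E$ whenever $\#Y\le k$.

An obstruction remains one if $N$ is increased by adding unused coordinates. The next lemma uses a topological argument of the kind familiar from the theory of nonlinear widths [6].

**Lemma 3.1.** *Let $B\ge1$, and assume that an $(N,m,k,1/(4B))$-obstruction exists. Then there are a Hilbert norm on $\mathbf R^N$ and an ellipsoid $F$ such that, for the coordinate basis $\Psi$,*

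$$\sigma_m(F,\Psi)\le\frac1{2B},\qquad\text{while}\qquad \sup_{f\in F}\|f-G(f)\|>\frac12$$

*for every continuous $G:F\to\Sigma_k(\Psi)$.*

**Proof.** By (a), $\Phi$ is onto. Let $\Gamma:E\to W$ be a linear right inverse, let $B_E$ be the unit ball of $E$, and put $F:=\Gamma(B_E)$. With $P$ the orthogonal projection of $\mathbf R^N$ onto $W$, define

$$\|c\|^2:=|\Phi Pc|^2+t^2|c-Pc|^2+\delta^2|c|^2.$$

By compactness, finitely many vectors $c$ suffice in (a). For small $\delta>0$ we therefore have $\sigma_m(F,\Psi)\le1/(2B)$, whatever $t$ is.

By (b), there is $f_*\in E$ with $|f_*|\le1/2$ that lies at a distance at least $\rho>0$ from all the spaces $\Phi(W_Y)$, $\#Y\le k$. There is also a number $K$ such that

$$\operatorname{dist}(\Phi Pc,\Phi(W_Y))\le K|c-Pc|$$

for all these $Y$ and all $c$ supported on $Y$. Indeed, both sides are seminorms on $\mathbf R^Y$, and the left one vanishes on the kernel $W_Y$ of the right one. Choose $t>K/\rho$.

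Suppose that a continuous $G:F\to\Sigma_k(\Psi)$ has error at most $1/2$. Put $\phi(f):=\Phi PG(\Gamma f)$ for $f\in B_E$. Since $\Gamma f\in W$, the definition of the norm gives

$$|f-\phi(f)|\le\tfrac12,\qquad |G(\Gamma f)-PG(\Gamma f)|\le\frac1{2t}.$$

The second inequality shows that $\phi$ omits the value $f_*$. By the first, $f\mapsto f-\phi(f)+f_*$ maps $B_E$ into itself. Brouwer's theorem gives a fixed point, at which $\phi(f)=f_*$. This is a contradiction. ∎

Our obstruction is built from jets of polynomials. Fix positive integers $\ell,\nu,q$ and put $\tau:=2\nu\ell^2$. For a polynomial $u$ of one variable with coefficients in $\mathbf R^q$, write

$$J_xu:=(u(x),u'(x),\dots,u^{(\ell-1)}(x)).$$

If $\mu$ is a real function on a finite set and $\pi$ is a mapping of this set, the *image* of $\mu$ under $\pi$ is the function $y\mapsto\sum_{\pi(z)=y}\mu(z)$. We say that a set $A\subset[\tau]$ *separates* a finite set $U$ of polynomials if the only real function on $U$ with zero image under every $J_x$, $x\in A$, is the zero function.

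**Lemma 3.2.** *Let $U$ consist of at most $s$ polynomials of degree less than $\nu\ell$, and assume $2^\ell>s\nu\ell^2$. Then $\ell$ independent uniformly distributed points of $[\tau]$ separate $U$ with probability at least $1-s2^{-\ell}$.*

**Proof.** We may assume $U\ne\emptyset$. We claim that there is $u\in U$ such that, for all but at most $\tau/2$ points $x$,

$$J_xu\ne J_xv\qquad\text{for all }v\in U\setminus\{u\}.\tag{3.1}$$

After composing with a linear functional on $\mathbf R^q$ that keeps the elements of $U$ distinct, we may assume $q=1$.

For a polynomial $Q(y_0,\dots,y_{\ell-1})$ write $Q[v]:=Q(v,v',\dots,v^{(\ell-1)})$. If $\deg Q\le\ell$ and $v\in U$, then $\deg Q[v]<\nu\ell^2$. The multilinear polynomials $Q$ form a space of dimension $2^\ell>s\nu\ell^2$. Hence some nonzero $Q$ of degree at most $\ell$ satisfies $Q[v]\equiv0$ for all $v\in U$.

Choose such a $Q$ of least total degree. It is not constant. Let $y_i$ be the last variable that occurs in it, and put $Q_i:=\partial Q/\partial y_i$. By minimality, $Q_i[u]\not\equiv0$ for some $u\in U$. This polynomial has fewer than $\nu\ell^2=\tau/2$ zeros.

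Let $Q_i[u](x)\ne0$, and suppose that $v\in U$ satisfies $J_xv=J_xu$. For $j\ge1$ we have

$$0=\frac{d^j}{dx^j}Q[v]=Q_i[v]\,v^{(i+j)}+R_j(v,\dots,v^{(i+j-1)}),$$

where the polynomial $R_j$ depends only on $Q$. The same identity holds for $u$. By induction, all derivatives of $u$ and $v$ agree at $x$, so $u=v$. This proves the claim.

Applying the claim repeatedly, we order $U$ so that the jet of each element differs from the jets of all later elements at half or more of the points of $[\tau]$. With probability at least $1-s2^{-\ell}$, the random set contains such a point for every element.

Suppose this happens, and let $\mu\ne0$ be a function on $U$. Take the first $u$ with $\mu(u)\ne0$ and the corresponding point $x$. The image of $\mu$ under $J_x$ takes the value $\mu(u)\ne0$ at $J_xu$. ∎

**Lemma 3.3.** *Under the assumptions of Theorem 1.2 there is an $(N,m,k,1/(4B))$-obstruction with $k=\lfloor(m^2\log N)^{1-\varepsilon}\rfloor$.*

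**Proof.** We divide the proof into four steps. All estimates are understood for $N\ge N_0(\varepsilon,B)$.

*Step 1. Parameters.* Put

$$L:=\log N,\qquad Z:=m^2L,\qquad \alpha:=\lceil8/\varepsilon\rceil,\qquad \ell:=\lceil2\log_2Z\rceil,$$

$$\nu:=\ell^\alpha,\qquad \tau:=2\nu\ell^2,\qquad q:=\left\lfloor\frac L{2\nu^2\ell^3}\right\rfloor.$$

Let $d\ge1$ be the largest integer with $d\tau^{d-1}\le m$, and put

$$n:=q\ell\nu^d,\qquad s:=\lfloor n/\ell^d\rfloor.$$

Since $2\alpha+4\le22/\varepsilon$, assumption (1.1) gives $\log m\le L^{1/(2\alpha+4)}$. Hence $2\nu^2\ell^3=2\ell^{2\alpha+3}\le L$, and so $q\ge L/(4\nu^2\ell^3)$ and $q\ge1$. We also have

$$n\le Lm\le Z,\qquad s\ge\frac n{2\ell^d},\qquad 2^\ell\ge Z^2>s\nu\ell^2.\tag{3.2}$$

The maximality of $d$ gives $m<(d+1)\tau^d\le\ell^{(\alpha+3)d}$. Therefore

$$(\nu/\ell)^{2d}\ge m^{2(\alpha-1)/(\alpha+3)}\ge m^{2-\varepsilon}.$$

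It follows that

$$\frac{s\nu^{d-1}}{4\ell^d}\ge\frac L{32\nu^3\ell^2}\left(\frac\nu\ell\right)^{2d}\ge\frac{Z^{1-\varepsilon/2}}{32\ell^{3\alpha+2}}\ge Z^{1-\varepsilon}\ge k.\tag{3.3}$$

*Step 2. The construction.* Call an element of $\mathcal S:=(\mathbf R^q)^\ell$ a letter. A word $z=(z_1,\dots,z_\nu)\in\mathcal S^\nu$ consists of $\nu\ell$ vectors of $\mathbf R^q$. We regard them as the coefficients of a polynomial $u_z$ of degree less than $\nu\ell$, and identify $z$ with $u_z$. Define the linear encoding

$$\mathcal C:\mathcal S^\nu\to\mathcal S^\tau,\qquad \mathcal C(z):=(J_xu_z)_{x\in[\tau]}.$$

Put $I_j:=[\tau]^j\times[\nu]^{d-j}$ for $0\le j\le d$. Let $E:=\mathcal S^{I_0}$, a Euclidean space of dimension $n$. For an array $f\in E$ let $f^0:=f$. For $j=1,\dots,d$, obtain $f^j\in\mathcal S^{I_j}$ from $f^{j-1}$ by applying $\mathcal C$ in the $j$th index, with the other indices fixed.

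A *line of level $j$* is a symbol

$$\lambda=(x_1,\dots,x_{j-1},*,i_{j+1},\dots,i_d),\qquad x_t\in[\tau],\quad i_t\in[\nu].$$

Each level has between $\nu^{d-1}$ and $\tau^{d-1}$ lines, so there are at most $m$ lines in all. Let $f_\lambda\in\mathcal S^\nu$ be the restriction of $f^{j-1}$ to $\lambda$. The restriction of $f^j$ to $\lambda$ is then $\mathcal C(f_\lambda)$.

Let $\mathcal F\subset E$ be the set of arrays whose $n$ entries are integers of absolute value at most $Z$. Our coordinates are indexed by

$$\mathcal I:=\{(\lambda,f_\lambda):\ \lambda\text{ a line},\ f\in\mathcal F\}.$$

For $f\in\mathcal F$, let $c^f\in\mathbf R^{\mathcal I}$ be the indicator of the set of all pairs $(\lambda,f_\lambda)$. It has at most $m$ nonzero coordinates. Put

$$W:=\operatorname{span}\{c^f:f\in\mathcal F\},\qquad c_\lambda(z):=c(\lambda,z).$$

For $c\in W$ and $i=(i_1,\dots,i_d)\in I_0$ define

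$$(\Phi c)(i):=\sum_zc_\lambda(z)\,z_{i_1},\qquad \lambda=(*,i_2,\dots,i_d).\tag{3.4}$$

Then $\Phi c^f=f$.

*Step 3. The number of coordinates and property* (a). The mapping $\mathcal C$ has an integer matrix. It increases the largest absolute value of an entry by a factor of at most $(\nu\ell)^\ell\tau^{\nu\ell}\le\tau^{2\nu\ell}$. Thus the $q\nu\ell$ entries of $f_\lambda$ are integers bounded by

$$Z\tau^{2\nu\ell(d-1)}\le Zm^{2\nu\ell}.$$

Since $Z\le2^{\ell/2}$ and $m\le2^{\ell/4}$, each entry takes at most $e^{\nu\ell^2}$ values. Consequently,

$$\#\mathcal I\le m\exp(q\nu^2\ell^3)\le me^{L/2}\le N.$$

Given $h\in E$ with $|h|\le1$, round the entries of $Zh$ toward zero to get $f\in\mathcal F$. Then

$$|h-\Phi(c^f/Z)|\le\sqrt n/Z\le Z^{-1/2}<1/(4B).$$

This proves (a).

*Step 4. Property* (b). Fix $Y\subset\mathcal I$ with $\#Y\le k$, and put $Y_\lambda:=\{z:(\lambda,z)\in Y\}$.

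For each $j\in[d]$, let $A_j$ be a list of $\ell$ uniformly distributed points of $[\tau]$. Let $i$ be uniformly distributed in $I_0$. All these choices are independent. We say that the lines

$$(x_1,\dots,x_{j-1},*,i_{j+1},\dots,i_d),\qquad x_t\in A_t,\quad 1\le j\le d,$$

are *attached* to $i$. We index them by the positions of the $x_t$ in the lists $A_t$. There are at most $\ell^d$ of them. Each attached line of level $j$ is uniformly distributed in its level and is independent of $A_j$.

Call a line $\lambda$ of level $j$ *good* if $\#Y_\lambda\le s$ and $A_j$ separates $Y_\lambda$. At most $k/s$ lines have $\#Y_\lambda>s$. By Lemma 3.2, (3.2), and (3.3), the probability that some attached line is not good is at most

$$\ell^d\left(\frac k{s\nu^{d-1}}+s2^{-\ell}\right)\le\frac14+\frac1Z\le\frac12.$$

We can therefore fix $A_1,\dots,A_d$ and a set $I'\subset I_0$ with $\#I'\ge\#I_0/2$ such that all lines attached to points of $I'$ are good.

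The attached lines of level $d$ do not depend on $i$. There are at most $\ell^{d-1}$ of them, and they are good. Let $W'$ consist of those $c\in W_Y$ for which $c_\lambda=0$ on all these lines. Its codimension in $W_Y$ is at most $\ell^{d-1}s\le n/\ell$.

Take $c\in W'$ and $i\in I'$. We prove by downward induction on the level that $c_\lambda=0$ for every line $\lambda$ attached to $i$. Write $c=\sum_{f\in\mathcal F}\mu(f)c^f$ with real coefficients $\mu(f)$. For every line $\lambda$, the function $c_\lambda$ is the image of $\mu$ under $f\mapsto f_\lambda$, and it is supported on $Y_\lambda$.

Let $\lambda=(x_1,\dots,x_{j-1},*,i_{j+1},\dots,i_d)$ be attached to $i$, where $j<d$, and let $x\in A_j$. The line

$$\lambda':=(x_1,\dots,x_{j-1},x,*,i_{j+2},\dots,i_d)$$

is attached to $i$ and has level $j+1$, so $c_{\lambda'}=0$. For every $f$ we have

$$J_xu_{f_\lambda}=f^j(x_1,\dots,x_{j-1},x,i_{j+1},\dots,i_d)=(f_{\lambda'})_{i_{j+1}}.$$

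Hence the image of $c_\lambda$ under $J_x$ equals the image of $c_{\lambda'}$ under $z\mapsto z_{i_{j+1}}$, which is zero. This holds for every $x\in A_j$. Since $\lambda$ is good, $c_\lambda=0$, and the induction is complete.

At level $1$, (3.4) now gives $(\Phi c)(i)=0$ for all $i\in I'$. Thus $\dim\Phi(W')\le n/2$, and

$$\dim\Phi(W_Y)\le n/2+n/\ell<n.$$

This proves (b). ∎

Theorem 1.2 follows from Lemmas 3.1 and 3.3.

## 4. Smaller Dictionaries and Banach Spaces

Condition (1.1) admits dictionaries of quasipolynomial size, but not of polynomial size. For the latter we can still rule out every bound of the form $m(\log m)^a$.

**Theorem 4.1.** *Let $B\ge1$ and $m\ge m_0(B)$. The conclusion of Theorem 1.2 holds with $N=m^2$ and with the condition on $k$ replaced by*

$$k\le m\exp\bigl((\log m)^{1/100}\bigr).$$

**Proof.** Put $m_1:=\lfloor\exp((\log m)^{1/88})\rfloor$. Lemma 3.3 with $\varepsilon=1/4$ gives an $(m,m_1,k_1,1/(4B))$-obstruction with $k_1\ge m_1^{3/2}$. Take the orthogonal direct sum of $b:=\lfloor m/m_1\rfloor$ copies of it. This sum has at most $m^2$ coordinates.

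Approximating each component with relative error less than $1/(4B)$ gives (a) with $bm_1\le m$ terms. A set of at most $bk_1$ coordinates has at most $k_1$ coordinates in one of the copies, which gives (b). Finally,

$$bk_1\ge\tfrac12m\sqrt{m_1}\ge m\exp\bigl((\log m)^{1/100}\bigr)$$

for large $m$. It remains to apply Lemma 3.1. ∎

For $N=m^2$, Theorem 1.1 gives the upper bound $Cm^2(\log m)^2$. We do not know the correct exponent of $m$ in this range.

**Remark 4.1.** The bases constructed in Section 3 are badly conditioned, and some loss of conditioning is unavoidable. For a basis with condition number $\kappa$, the soft thresholding from the Introduction uses $2m$ terms and has Lipschitz constant at most $(1+\sqrt2)\kappa$.

**Remark 4.2.** Theorem 1.3 is sharp up to the factor $\log(2n)$. Let $X$ be a finite $1/200$-net of the unit ball of $\mathbf R^n$. A $90$-Lipschitz mapping that fixes $X$ moves the points of this ball by less than $1/2$. By Brouwer's theorem its range contains a ball. Convex combinations of at most $n$ points of $X$ cover only a null set, so at least $n+1$ points are needed.

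**Remark 4.3.** By Dvoretzky's theorem, the lower estimates transfer to suitable linearly independent systems in any infinite-dimensional Banach space.

The upper estimate, in contrast, characterizes Hilbert spaces up to isomorphism. Suppose that Theorem 1.1 holds in a Banach space with some fixed constants. Taking $N=m$, we get uniformly Lipschitz retractions onto all its finite-dimensional subspaces. A Lipschitz retraction onto such a subspace yields a linear projection whose norm is at most the Lipschitz constant [3, Ch. 7]. A Banach space whose finite-dimensional subspaces are uniformly complemented is isomorphic to a Hilbert space [12].

## References

1. N. Alon, J. H. Spencer (2016): The Probabilistic Method, 4th ed. Hoboken: Wiley.
2. R. Baraniuk, M. Davenport, R. DeVore, M. Wakin (2008): *A simple proof of the restricted isometry property for random matrices*. Constr. Approx., **28**:253–263.
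3. Y. Benyamini, J. Lindenstrauss (2000): Geometric Nonlinear Functional Analysis, Vol. 1. Providence: American Mathematical Society.
4. N. Cesa-Bianchi, G. Lugosi (2006): Prediction, Learning, and Games. Cambridge: Cambridge University Press.
5. A. Cohen, R. DeVore, G. Petrova, P. Wojtaszczyk (2022): *Optimal stable nonlinear approximation*. Found. Comput. Math., **22**:607–648.
6. R. A. DeVore, R. Howard, C. Micchelli (1989): *Optimal nonlinear approximation*. Manuscripta Math., **63**:469–478.
7. Dinh Dung (2000): *Continuous algorithms in n-term approximation and non-linear widths*. J. Approx. Theory, **102**:217–242.
8. I. Dinur, G. Kindler, R. Raz, S. Safra (2003): *Approximating CVP to within almost-polynomial factors is NP-hard*. Combinatorica, **23**:205–243.
9. P. C. Kainen, V. Kůrková, A. Vogt (1999): *Approximation by neural networks is not continuous*. Neurocomputing, **29**:47–56.
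10. I. Kalev, A. Ta-Shma (2022): *Unbalanced expanders from multiplicity codes*. In: APPROX/RANDOM 2022, LIPIcs, **245**, Article 12.
11. J. R. Lee, A. Naor (2005): *Extending Lipschitz functions via random metric partitions*. Invent. Math., **160**:59–95.
12. J. Lindenstrauss, L. Tzafriri (1971): *On the complemented subspaces problem*. Israel J. Math., **9**:263–269.
13. E. D. Livshitz, V. N. Temlyakov (2014): *Sparse approximation and recovery by greedy algorithms*. IEEE Trans. Inform. Theory, **60**:3989–4000.
14. N. Meinshausen, P. Bühlmann (2010): *Stability selection*. J. Roy. Statist. Soc. Ser. B, **72**:417–473.
15. G. L. Miller, R. Peng, S. C. Xu (2013): *Parallel graph decompositions using random shifts*. In: Proc. SPAA 2013, 196–203.
16. G. Pisier (1981): *Remarques sur un résultat non publié de B. Maurey*. Séminaire d'Analyse Fonctionnelle 1980–1981, Exp. V. Palaiseau: École Polytechnique.
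17. G. Pisier (1989): The Volume of Convex Bodies and Banach Space Geometry. Cambridge: Cambridge University Press.
18. V. N. Temlyakov (2002): *Universal bases and greedy algorithms for anisotropic function classes*. Constr. Approx., **18**:529–550.
19. M. Zinkevich (2003): *Online convex programming and generalized infinitesimal gradient ascent*. In: Proc. ICML 2003, 928–936.
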